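# Generalization Bounds for Discrete Diffusion: Beyond the Support Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) bounded the total variation error of masked diffusion in terms of the size of the data support, and later work attained the minimax rate for that parameter. Such bounds are informative only when the training set already covers most of the probability mass. We replace the support size by the *circuit size* $\kappa$: the number of steps needed to build a distribution from fixed strings by mixtures and independent products, where a string of any length counts as one step. This number is less than twice the support size and can be logarithmic in it. We construct one score estimator whose sampler, trained on $n$ sequences, has error $O(\sqrt{\kappa\log\kappa\,\log n/n})$. The bound has no dependence on the sequence length or the vocabulary size, and it holds for the absorbing, uniform and hybrid kernels. The estimator knows nothing about the circuit, tolerates misspecification, and also attains the best known support-based rate. The factor $\log n$ disappears for a broad subclass of circuits, and the resulting rate is minimax optimal up to a constant.

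## 1. Introduction

A discrete diffusion model corrupts the tokens of a sequence and learns to reverse the corruption (Austin et al., 2021; Lou et al., 2024). The two standard forward processes replace tokens by a mask symbol or by uniformly random symbols.

Zhang et al. (2026) studied how many training sequences these models need. Consider $n$ sequences of length $d$ over $K$ symbols, drawn from a distribution $P_{\rm data}$ with support $\mathcal X^{\rm data}$. At a constant noise rate, their main result (Theorem 3.8) bounds the total variation (TV) error by

$$
\widetilde O\Big(\sqrt{dK^{d+1}/n}\Big)\quad\text{(uniform)},\qquad
\widetilde O\Big(\sqrt{2^d d\,|\mathcal X^{\rm data}|/n}\Big)\quad\text{(absorbing)}.
$$

Blunda et al. (2026) then showed that both kernels are minimax optimal for sparse distributions in KL divergence. Yoon and Chakraborty (2026) obtained the minimax TV rate

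$$
O\Big(\sqrt{\mathfrak s_n/n}\Big),\qquad \mathfrak s_n:=\sum_x\min\{nP_{\rm data}(x),1\}\le|\mathcal X^{\rm data}|. \tag{1}
$$

Support sizes multiply under independent choices. A text with $\ell$ slots, each filled with one of two phrases by a fair coin, has $2^\ell$ versions, and (1) is vacuous for $n\le2^\ell$. Counting parameters avoids the exponential, but it charges for every token of every phrase, so it is vacuous for $n\le d$. This leaves a basic question:

*Can a discrete diffusion model generalize to unseen combinations and still, as in (1), pay nothing for the sequence length or the vocabulary size?*

**Contributions** We show that it can.

● **A bound beyond the support size.** Theorem 3.5 gives one estimator that attains (1) and also the rate $\widetilde O(\sqrt{\kappa/n})$, where $\kappa$ is the circuit size. Neither $d$ nor $K$ appears, even in the logarithms. In the example above, the sample size needed for constant accuracy drops from order $2^\ell$ to $O(\ell\log\ell)$.

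● **Adaptivity.** The theorem makes no assumption on $P_{\rm data}$. The estimator competes with every approximating circuit, without knowing its size, its graph, its strings or the positions they occupy.

● **Optimality.** The rate is exact for ordered circuits and within a factor $\sqrt{\log n}$ of optimal for all circuits (Theorem 4.2). It is attained with either kernel.

The main difficulty is that a small circuit can have an arbitrarily long description. We first show that all but $\kappa$ positions can be masked and later reconstructed. We then specify the circuit on the remaining positions by pointing to a few training sequences. Our result is statistical: the learned scores are cheap to evaluate, but we find them by exhaustive search.

**Related work** The closest results on discrete diffusion are the three above. Blunda et al. (2026) change the training law in the score entropy loss and identify the output of the sampler with that law. We follow this idea, with a different training law. Yoon and Chakraborty (2026) also treat neural scores and time discretization, which we do not. Cho and Wu (2026) prove minimax bounds for score estimation that depend on the size of the state space. Wu and Cai (2026) analyze transformers on data with latent structure, and Kumar and Deb (2026) analyze Markov random fields. These model-specific results are complementary to ours.

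Lemma 4.2 of Zhang et al. (2026) states a score entropy bound $\widetilde O(\mathcal K^{\max}/n)$, where $\mathcal K^{\max}\le dK$ counts one-token completions. With their Proposition 3.1, it would give TV error $\widetilde O(\sqrt{dK/n})$ for every distribution. This contradicts the classical lower bound of order $\min\{1,\sqrt{K^d/n}\}$ (Han et al., 2015), so we do not use that lemma as a benchmark.

Our circuits are sum-product networks (Darwiche, 2003; Poon and Domingos, 2011) whose leaves are whole strings. Aden-Ali and Ashtiani (2020) learn tree-shaped networks of known structure with a sample size nearly linear in the number of parameters. Like them, we use the sample compression method of Ashtiani et al. (2020). Here the graph is unknown and may share nodes, the scopes are unknown, and the contents of the leaves are not counted. Our first step parallels the subspace recovery used for continuous diffusion by Chen et al. (2023).

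**Notation**: We write $[d]=\{1,\dots,d\}$. For $I\subseteq[d]$, $x^I$ is the restriction of a sequence and $q^I$ is the marginal of a distribution. We identify measures with their mass functions and compare them pointwise. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants.

## 2. Discrete Diffusion Model

Let $\mathcal X=[K]^d$ with $K\ge2$. We observe $n\ge4$ independent draws from a distribution $P_{\rm data}$ on $\mathcal X$.

### 2.1. Discrete Diffusion Models

**Forward Process** Fix $\beta>0$ and a distribution $\pi$ on $[K]\cup\{\mathsf M\}$. Each token is independently redrawn from $\pi$ at rate $\beta$, so that

$$
p_t(y\mid x)=\prod_{i=1}^d p_t(y^i\mid x^i),\qquad p_t(y^i\mid x^i)=\alpha_t\mathbb 1(y^i=x^i)+(1-\alpha_t)\pi(y^i),\qquad\alpha_t=e^{-\beta t}.
$$

The absorbing kernel has $\pi(\mathsf M)=1$, and the uniform kernel has $\pi$ uniform on $[K]$. Other choices give hybrid and non-uniform kernels. The state space is $([K]\cup\operatorname{supp}\pi)^d$. The jump rate from $x$ to $y\ne x$ is $Q(y,x)=\beta\pi(y^i)$ if they differ only at position $i$, and zero otherwise. We write $q_t$ for the law at time $t$ of the process started from $q$.

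**Backward Process** Given a score $s$, the sampler starts from $\pi^{\otimes d}$ and runs time down from $T$ to $t_0$. At time $t$ it jumps from $y$ to $x$ at rate $s_t(x,y)Q(y,x)$.

**Discrete Score Matching** For a training law $q$ on $\mathcal X$, the score entropy loss is

$$
\mathcal L^q_t(s_t)=\mathbb E_{x_0\sim q,\;y\sim p_t(\cdot\mid x_0)}\sum_{x\ne y}Q(y,x)\Big(s_t(x,y)-\frac{p_t(x\mid x_0)}{p_t(y\mid x_0)}\log s_t(x,y)\Big).
$$

Under the constraint $\epsilon\le s_t\le C_t$, it is minimized by

$$
s^q_t(x,y)=\operatorname{clip}\big(q_t(x)/q_t(y),\,\epsilon,\,C_t\big), \tag{2}
$$

where we use the value $\epsilon$ if $q_t(y)=0$. Let $\widehat P^{\,q}$ be the output law of the sampler driven by (2). Zhang et al. (2026) take $q$ to be the empirical law.

With $\pi_{\min}$ the smallest positive mass of $\pi$, we set

$$
t_0=\frac1{\beta dn},\qquad T=\frac{\log(edn)}{\beta},\qquad\epsilon=\frac1{dKn\log(edn)},\qquad C_t=\frac1{(1-\alpha_t)\pi_{\min}}. \tag{3}
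$$

### 2.2. Circuits for Sequence Generation

**Definition 2.1.** A *circuit* is a rooted directed acyclic graph. Each node $v$ has a scope $S_v\subseteq[d]$ and a distribution $q_v$ on $[K]^{S_v}$, and is of one of three types.

- A *leaf* has no children, and $q_v$ is the point mass at an arbitrary string in $[K]^{S_v}$.
- A *product* has children $u_1,u_2$ whose scopes partition $S_v$, and $q_v=q_{u_1}\otimes q_{u_2}$.
- A *sum* has children $u_1,u_2$ of scope $S_v$, and $q_v=w_1q_{u_1}+w_2q_{u_2}$ with $w_1,w_2\ge0$ and $w_1+w_2=1$.

Nodes of empty scope are leaves. The root has scope $[d]$, and the circuit represents the distribution at the root. A circuit is *ordered* if some ordering of $[d]$ makes the scope of every leaf an interval, possibly empty.

The *circuit size* $\kappa(q)$ is the least number of nodes in a circuit representing $q$. The size $\kappa^\circ(q)$ is defined in the same way for ordered circuits.

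Mixing the support points one at a time gives

$$
\kappa(q)\le\kappa^\circ(q)\le2|\operatorname{supp}q|-1 .
$$

To sample from a circuit, start at the root, follow both children of each product and one random child of each sum, and output the strings at the leaves reached. We call this a *run*. Let $\phi(x)\in\mathbb R^{dK}$ be the one-hot encoding of $x$.

**Lemma 2.2.** *Let $q$ be represented by a circuit with $k$ nodes.*

1. *A run reaches each node of nonempty scope at most once.*
2. *Every marginal $q^I$ has a circuit with at most $k$ nodes, which is ordered if the original circuit is.*
3. *The vectors $\phi(x)$, $x\in\operatorname{supp}q$, lie in a subspace of dimension at most $k$.*
4. *Each score in (2) can be computed with $O(kd)$ arithmetic operations.*

Appendix A proves this lemma and derives (2).

## 3. Statistical Theory

Section 3.1 reduces the problem to learning a law on few positions. Section 3.2 solves the reduced problem and states the main theorem.

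### 3.1. Generalization Bound

The sampler reproduces its training law, whatever the kernel.

**Proposition 3.1.** *For every $q$ and $\pi$, the choices (3) give*

$$
\mathrm{TV}(q,\widehat P^{\,q})\le\underbrace{d(1-\alpha_{t_0})}_{\text{early stopping}}+\underbrace{d\alpha_T}_{\text{mixing}}+\underbrace{\epsilon\beta dKT}_{\text{clipping}}\le\frac3n .
$$

The proof is in Appendix B.1. A law supported on $n$ sequences is at TV distance at least $1-n\max_xP_{\rm data}(x)$ from $P_{\rm data}$. A sharper analysis of this sampler with the empirical training law therefore cannot remove the dependence on the support size. The training law has to change.

The next lemma removes the sequence length from the problem. Given $n$ draws and a budget $k$, choose a subspace $F\subseteq\mathbb R^{dK}$ of dimension at most $k$ that contains as many encoded draws as possible.

**Lemma 3.2.** *The subspace $F$ determines a set $I\subseteq[d]$ with $|I|\le k$ and a map $g:[K]^I\to\mathcal X$ such that, for every $q$ with $\kappa(q)\le k$,*

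$$
\mathbb E\,P_{\rm data}\{x:g(x^I)\ne x\}\le\mathrm{TV}(P_{\rm data},q)+C\sqrt{k/n}.
$$

The proof is in Appendix B.2. The map $g$ correctly fills in the masked positions of every sequence encoded in $F$, including those absent from the training set.

### 3.2. Sequence Modeling

We now work on at most $k$ positions, with $K$ still arbitrary. For ordered circuits, a VC bound suffices.

**Lemma 3.3.** *Let $|I|\le k$. The sets $\{x:q(x)>q'(x)\}$, for laws $q,q'$ on $[K]^I$ with $\kappa^\circ(q),\kappa^\circ(q')\le k$, form a class of VC dimension $O(k\log(ek))$.*

For general circuits, listing the scopes can take $k^2$ bits. We recover them from the data instead.

**Lemma 3.4.** *Let $|I|\le k\le n$ and $\Lambda=k\log(ek)\log(en)$. From $n$ independent draws of any law $P$ on $[K]^I$, one can construct a list $\mathcal D$ of distributions with $\log|\mathcal D|\lesssim\Lambda$ such that, for every $q$ with $\kappa(q)\le k$,*

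$$
\mathbb E\min_{\tilde q\in\mathcal D}\mathrm{TV}(P,\tilde q)\lesssim\mathrm{TV}(P,q)+\frac\Lambda n .
$$

The proofs are in Appendices C.1 and C.2. Lemma 3.4 uses the fact that the choice made at a sum node is independent of the tokens outside its scope. A few examples of each choice therefore reveal which positions it controls. Under misspecification, suitable examples may be missing at many nodes. We show that all these nodes can be pruned together at a total cost proportional to $\mathrm{TV}(P,q)$, with no factor of $k$.

**The estimator** Split the data into four parts of size $n'=\lfloor n/4\rfloor$. For each budget $k\in[n']$, do the following.

1. Use the first part to obtain $(I,g)$ from Lemma 3.2.
2. Use the second part, restricted to $I$, to build the list $\mathcal D$ of Lemma 3.4.
3. Use the third part, restricted to $I$, to compute two minimum distance estimates (Lemma E.1). One is over $\mathcal D$, and the other is over the ordered circuits on $I$ with at most $k$ nodes.
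4. Push both estimates forward by $g$, and project them in TV onto $\{q:\kappa(q)\le k\}$. Call the results $\hat q_{2k}$ and $\hat q_{2k+1}$.

Let $\hat q_1$ be the empirical law of the first part. Use the fourth part to select $\hat q$ among $\hat q_1,\dots,\hat q_{2n'+1}$ as in Lemma E.2. The score estimator is $s^{\hat q}$, and the generated law is $\widehat P=\widehat P^{\,\hat q}$.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for all $d,K,n,P_{\rm data}$ and every forward process in Section 2.1, the following three bounds hold:*

$$
\mathbb E\,\mathrm{TV}(P_{\rm data},\widehat P)\le C\inf_q\bigg\{\mathrm{TV}(P_{\rm data},q)+\sqrt{\frac{\kappa(q)\log(e\kappa(q))\log(en)}{n}}\bigg\}, \tag{4}
$$

$$
\mathbb E\,\mathrm{TV}(P_{\rm data},\widehat P)\le C\inf_q\bigg\{\mathrm{TV}(P_{\rm data},q)+\sqrt{\frac{\kappa^\circ(q)\log(e\kappa^\circ(q))}{n}}\bigg\}, \tag{5}
$$

$$
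\mathbb E\,\mathrm{TV}(P_{\rm data},\widehat P)\le C\sqrt{\frac{\mathfrak s_n}{n}}. \tag{6}
$$

*The infima range over all distributions on $\mathcal X$.*

The proof is in Appendix C.3. Bounds (4) and (5) are the new results. Bound (6) is the known rate (1), and it shows that the improvement costs only a constant on unstructured data.

*Remark* 3.6. The selected circuit has at most $n$ nodes, so a score evaluation costs $O(nd)$ operations, as it does for the empirical score. Polynomial-time training should not be expected in this generality. A uniform binary string followed by a noisy parity bit has circuit size $O(d)$, and a circuit close to its law predicts the parity (cf. Kearns et al., 1994).

## 4. Adaptivity to Distributional Structures

We now compare circuit size with support size on concrete models.

A *phrase chain* with parameters $(\ell,R,S)$ is generated as follows. The positions are partitioned into $\ell$ nonempty blocks. A Markov chain $Z_1,\dots,Z_\ell$, not necessarily homogeneous, has $R$ states and at most $S$ successors per state at each step. Block $j$ receives a string determined by $(j,Z_j)$. The partition, the strings and the transitions are arbitrary and unknown.

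**Lemma 4.1.** *A phrase chain has $\kappa^\circ\le\ell R(S+1)$. A mixture of $M$ phrase chains, each with its own partition, has $\kappa\le M\ell R(S+1)$.*

The proof is in Appendix D.1. Table 1 lists the consequences.

*Table 1.* Worst-case sample sizes that suffice for TV error $\delta$, omitting constants and the common factor $\delta^{-2}$.

| Data distribution | Support bound (1) | Theorem 3.5 |
|---|---|---|
| Any law on $N$ sequences | $N$ | $N$ |
| Markov chain, $S$ successors per token | $KS^{d-1}$ | $dKS\log(dKS)$ |
| Phrase chain | $RS^{\ell-1}$ | $\ell RS\log(e\ell RS)$ |
| Mixture of $M$ phrase chains | $MRS^{\ell-1}$ | $M\ell RS\log^2(eM\ell RS/\delta)$ |

**Markov data** The experiments of Zhang et al. (2026) use Markov chains with $K=100$ and $d=12$. Their background transitions give a support of $10^{24}$ sequences, whereas $\kappa^\circ\le121{,}200$. Theorem 3.5 gives polynomial sample complexity for such chains without a mixing assumption.

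**Long sequences** In the last two rows, $d$ and $K$ may be arbitrarily large compared with $n$. A circuit with single-token leaves has at least $d$ nodes. These rows therefore do not follow by taking the better of (1) and a parameter count.

**Optimality** The logarithm in (5) cannot be removed.

**Theorem 4.2.** *Let $k\ge3$ and $d\ge k/4$. Every estimator $\widetilde P$ based on $n$ draws satisfies*

$$
\sup_{P:\,\kappa^\circ(P)\le k}\mathbb E\,\mathrm{TV}(P,\widetilde P)\gtrsim\min\Big\{1,\sqrt{k\log k/n}\Big\}.
$$

The proof, in Appendix D.2, uses a hidden matching, as in the lower bound of Koehler (2020) for tree models. Thus (5) is minimax optimal up to a constant, and (4) is optimal up to a factor $\sqrt{\log(en)}$. Since the upper bounds hold for every $\pi$, masking has no minimax advantage on these classes beyond those factors.

## 5. Conclusion

The support size in the generalization bound for discrete diffusion can be replaced by the circuit size, at no cost in sequence length or vocabulary size. The resulting guarantee remains informative when almost every generated sequence is new.

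We have not determined whether the factor $\log(en)$ in (4) is necessary. It also remains open for which circuits gradient-based training attains these rates, and whether the forward kernel matters there.

## Impact Statement

This work is theoretical and involves no data collection or deployed system.

## References

Aden-Ali, I. and Ashtiani, H. On the sample complexity of learning sum-product networks. *AISTATS*, 2020.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

Austin, J., Johnson, D., Ho, J., Tarlow, D., and van den Berg, R. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

Blunda, L., Farghly, T., Şimşekli, U., and Durmus, A. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020, 2026.

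Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.

Cho, C. and Wu, Y. Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635, 2026.

Darwiche, A. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 2003.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Han, Y., Jiao, J., and Weissman, T. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 2015.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. On the learnability of discrete distributions. *STOC*, 1994.

Koehler, F. A note on minimax learning of tree models. Manuscript, 2020.

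Kumar, S. and Deb, N. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.

Lou, A., Meng, C., and Ermon, S. Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*, 2024.

Poon, H. and Domingos, P. Sum-product networks: A new deep architecture. *UAI*, 2011.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

Wu, J. and Cai, C. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.

Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Yoon, D. and Chakraborty, S. Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655, 2026.

Zhang, Z., Fu, H., Yang, Z., Wang, M., Zhao, T., and Chen, M. Generalization bounds for discrete diffusion: Statistical advantage of masking. *ICML*, 2026.

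## A. Deferred Proofs for Section 2

### A.1. Deriving the minimizer in (2)

Suppose $Q(y,x)>0$, with $x$ and $y$ differing at position $i$. Then $p_t(y^i\mid x_0^i)\ge(1-\alpha_t)\pi_{\min}$, and the factors at all other positions agree. Hence

$$
p_t(x\mid x_0)\le C_t\,p_t(y\mid x_0)\quad\text{for all }x_0,\qquad\text{and so}\qquad q_t(x)\le C_t\,q_t(y). \tag{7}
$$

In particular, $p_t(y\mid x_0)=0$ forces $p_t(x\mid x_0)=0$. The loss therefore equals

$$
\sum_y\sum_{x\ne y}Q(y,x)\big[q_t(y)s_t(x,y)-q_t(x)\log s_t(x,y)\big].
$$

Minimizing each convex summand over $[\epsilon,C_t]$ gives (2).

### A.2. Proof of Lemma 2.2

1. Fix a position $i$. A run follows one child of each sum, and exactly one child of a product containing $i$ also contains $i$. The visits to nodes whose scope contains $i$ thus form a single directed path, which cannot repeat a node.

2. Intersect every scope with $I$, restrict the leaf strings, and turn nodes of empty scope into leaves. Marginalization commutes with sums and products. Intervals remain intervals in the induced ordering.

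3. Encode each leaf string in $\mathbb R^{dK}$, with zeros outside its scope. The encoding of an output is the sum of the encodings of the leaves reached.

4. Give a leaf with string $z$ the value $\prod_{i\in S_v}p_t(y^i\mid z^i)$, and evaluate the weighted sums and products. By induction, the root has value $q_t(y)$. A score requires two such evaluations. $\square$

## B. Deferred Proofs for Section 3.1

### B.1. Proof of Proposition 3.1

Each token has been redrawn by time $t$ with probability $1-\alpha_t$. Union bounds give

$$
\mathrm{TV}(q,q_{t_0})\le d(1-\alpha_{t_0}),\qquad\mathrm{TV}(q_T,\pi^{\otimes d})\le d\alpha_T .
$$

The exact time reversal has rates $Q(y,x)q_t(x)/q_t(y)$. Started from $q_T$, it stays in the support of $q_t$ and ends with law $q_{t_0}$.

By (7), the upper clip in (2) is inactive on this support. The lower clip raises the rate from $y$ to $x$ by at most $\epsilon Q(y,x)$, and these increases sum over $x$ to at most $\epsilon\beta dK$. Couple the initial states of the two chains optimally, and let the chains jump together at their common rates. If they start together, they separate with probability at most $\epsilon\beta dKT$.

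This proves the first inequality. Under (3), each of its three terms is at most $1/n$. $\square$

### B.2. Proof of Lemma 3.2

For a subspace $F$, let $E_F=\{x:\phi(x)\in F\}$. The sets $E_F$ with $\dim F\le k$ have VC dimension at most $k$. Indeed, if $k+1$ points lie in one such set, then one of their encodings is in the span of the others. No subspace contains the others and excludes it.

By Lemma 2.2(3), some set in this class contains $\operatorname{supp}q$. That set has $P_{\rm data}$-mass at least $1-\mathrm{TV}(P_{\rm data},q)$. The chosen $F$ maximizes the empirical mass, so Lemma E.1(a) gives

$$
\mathbb E\,P_{\rm data}(E_F^c)\le\mathrm{TV}(P_{\rm data},q)+C\sqrt{k/n}.
$$

A basis matrix of $F$ has $\dim F$ linearly independent rows, and the corresponding coordinates determine every vector of $F$. Let $I$ be the set of positions to which these coordinates belong. Then $|I|\le k$, and $x\mapsto x^I$ is injective on $E_F$. Let $g$ be its inverse, extended arbitrarily to $[K]^I$. $\square$

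## C. Deferred Proofs for Section 3.2

### C.1. Proof of Lemma 3.3

We count sign patterns, following the method of Goldberg and Jerrum (1995). Fix $N\ge2k$ points of $[K]^I$.

For one circuit, there are at most $k(3k^2)^k$ graphs with node types, $k!$ orderings of $I$, and $(k^2+1)^k$ choices of leaf intervals. Given the scope of a leaf, the set of points that match its string is either empty or determined by any one of its members. This leaves at most $N+1$ possibilities per leaf, regardless of $K$. A pair of circuits thus has at most $N^{Ck}$ such configurations.

Fix a configuration. By Lemma 2.2(1), the value of $q(x)-q'(x)$ at each point is a polynomial of degree at most $k$ in $2k$ mixing weights. By Lemma E.1(c), these $N$ polynomials have at most $(4eN)^{2k}$ sign patterns.

If the points are shattered, then $2^N\le N^{Ck}(4eN)^{2k}$, which implies $N\lesssim k\log(ek)$. $\square$

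### C.2. Proof of Lemma 3.4

Set

$$
m=1+\lceil\log_4(2k)\rceil,\qquad\tau=\frac{4m\log(en)}{n},\qquad\eta=\mathrm{TV}(P,q).
$$

Say that a position *separates* two tuples of strings if each tuple is constant at that position and the two constants differ.

**Step 1: the list.** A *description* is a rooted directed acyclic graph with at most $k$ nodes. Each node is a leaf, a copy (with one child), a product or a sum (with two children each). Every sum carries a weight $w\in\{0,1/n,\dots,1\}$ and two $m$-tuples of training strings, specified by their indices. A description contains no scopes and no leaf strings.

We decode it from the leaves upward. Each node $v$ receives a set $A_v\subseteq I$ and a law $r_v$ on $[K]^{A_v}$.

- At a leaf, $A_v=\emptyset$.
- A copy inherits the set and the law of its child.
- At a product, $A_v=A_{u_1}\cup A_{u_2}$ and $r_v=r_{u_1}\otimes r_{u_2}$. We discard the description if the two sets overlap.
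- At a sum, $A_v$ consists of $A_{u_1}\cup A_{u_2}$ and all positions separating the two tuples. Extend $r_{u_j}$ to $A_v$ by filling $A_v\setminus A_{u_j}$ from the first string of tuple $j$. Then $r_v$ mixes the two extensions with weights $w$ and $1-w$.

At the root, fill the remaining positions of $I$ from the first training string. Let $\mathcal D$ be the set of decoded laws. It is nonempty, and

$$
|\mathcal D|\le k\big(4k^2(n+1)n^{2m}\big)^k,
$$

so $\log|\mathcal D|\lesssim\Lambda$.

**Step 2: pruning.** Fix a circuit for $q$ with at most $k$ nodes. The construction in this step depends on $P$ and this circuit, but not on the sample.

Put $a(x)=\min\{1,P(x)/q(x)\}$, with $a(x)=1$ if $q(x)=0$. Then

$$
aq\le P,\qquad\sum_x(1-a(x))\,q(x)=\eta . \tag{8}
$$

At a sum node $v$, write a string as $(c,y)$, where $y$ is its restriction to $S_v$ and $c$ is the rest. Let $\mu_v(c)$ be the probability that a run reaches $v$ and outputs $c$ outside $S_v$.

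By Lemma 2.2(1), different paths from the root to $v$ correspond to disjoint events. Thus $\mu_v$ is a sum over these paths. Each term is the product of the weights along the path, times the tensor product of the laws $q_u$ of the other children of its product nodes. Given that the run reaches $v$, the output on $S_v$ is an independent draw from $q_v$. Hence

$$
\mu_v\otimes q_v\le q . \tag{9}
$$

Working upward, we give each node a number $b_v\in[0,1]$ and a law $q'_v$ on $[K]^{S_v}$. At a leaf, set $b_v=1$ and $q'_v=q_v$. At a product, set $b_v=b_{u_1}b_{u_2}$ and $q'_v=q'_{u_1}\otimes q'_{u_2}$.

At a sum, let $\lambda_j=w_jb_{u_j}$, and number the children so that $\lambda_1\ge\lambda_2$. Define

$$
h_j(c)=\sum_yq'_{u_j}(y)\,a(c,y)\in[0,1],\qquad H(c)=\min_{j=1,2}\lambda_jh_j(c),\qquad o_v=\sum_c\mu_v(c)H(c).
$$

We suppress the dependence of $u_j,\lambda_j,h_j$ and $H$ on $v$. There are two cases.

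- If $o_v\ge\tau$, we *keep* $v$, and set $b_v=\lambda_1+\lambda_2$ and $q'_v=(\lambda_1q'_{u_1}+\lambda_2q'_{u_2})/b_v$. Both $\lambda_j$ are positive here.
- If $o_v<\tau$, we *cut* $v$, and set $b_v=\lambda_1-\lambda_2$ and $q'_v=q'_{u_1}$.

Let $b$ and $q'$ be the values at the root.

**Step 3: the cost of pruning.** We claim that

$$
\mathrm{TV}(q,q')\le2\eta+2k\tau . \tag{10}
$$

Let $\Delta_v=q_v-b_vq'_v$. It vanishes at leaves, and at other nodes it satisfies

$$
\Delta_v=\begin{cases}
\Delta_{u_1}\otimes q_{u_2}+b_{u_1}q'_{u_1}\otimes\Delta_{u_2}&\text{at a product},\\
w_1\Delta_{u_1}+w_2\Delta_{u_2}&\text{at a kept sum},\\
w_1\Delta_{u_1}+w_2\Delta_{u_2}+\lambda_2(q'_{u_1}+q'_{u_2})&\text{at a cut sum}.
\end{cases}
$$

By induction, $\Delta_v\ge0$, that is, $b_vq'_v\le q_v$. In particular, $\mathrm{TV}(q,q')\le1-b$.

Expanding the recursion from the root gives

$$
q-bq'=\sum_{v\text{ cut}}\mu'_v\otimes\lambda_2(q'_{u_1}+q'_{u_2}). \tag{11}
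$$

Here $\mu'_v$ is the same sum over paths as $\mu_v$, except that some factors $q_u$ are replaced by $b_uq'_u$. Therefore $0\le\mu'_v\le\mu_v$. Taking total masses in (11) gives

$$
1-b=\sum_{v\text{ cut}}\sum_c2\lambda_2\,\mu'_v(c).
$$

Since $h_j\le1$ and $\lambda_2\le\lambda_1$,

$$
\lambda_2(2-h_1-h_2)\ge\lambda_2-\lambda_2\min\{h_1,h_2\}\ge\lambda_2-H .
$$

Now sum $1-a$ against (11), and use (8) and $q-bq'\le q$:

$$
\eta\ge\sum_{v\text{ cut}}\sum_c\mu'_v(c)\,\lambda_2\big(2-h_1(c)-h_2(c)\big)\ge\frac{1-b}2-\sum_{v\text{ cut}}o_v\ge\frac{1-b}2-k\tau .
$$

This proves (10).

**Step 4: witnesses for the kept nodes.** A *witness* for a kept sum $v$ is a pair of $m$-tuples of training strings with two properties:

(i) every string of tuple $j$, restricted to $S_v$, lies in $\operatorname{supp}q'_{u_j}$;

(ii) no position outside $S_v$ separates the tuples.

We show that $v$ has a witness with probability at least $1-n^{-2}$. For $j=1,2$, define

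$$
\gamma_j(c,y)=\mu_v(c)\,q'_{u_j}(y)\,a(c,y)\,\frac{H(c)}{h_j(c)},
$$

with value zero when $h_j(c)=0$. Since $H/h_j\le\lambda_j$ and $\lambda_1q'_{u_1}+\lambda_2q'_{u_2}\le q_v$, relations (8) and (9) give $\gamma_1+\gamma_2\le P$. Both measures have the same $c$-marginal, namely $\mu_v(c)H(c)$, and both have total mass $o_v$.

Independently give each training string $x$ the label $j$ with probability $\gamma_j(x)/P(x)$, and otherwise leave it unlabeled. The number $N_j$ of strings with label $j$ is $\mathrm{Bin}(n,o_v)$. Given the labels, the labeled strings are independent with laws $\gamma_j/o_v$. Divide them into $\lfloor\min\{N_1,N_2\}/m\rfloor$ disjoint pairs of $m$-tuples. Each pair satisfies (i).

Fix a position outside $S_v$. Its token has the same law $\nu$ under both labels. It therefore separates a given pair with probability

$$
\sum_{z\ne z'}\big(\nu(z)\nu(z')\big)^m\le4^{1-m}\sum_{z\ne z'}\nu(z)\nu(z')\le\frac1{2k}.
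$$

There are at most $k$ positions, so each pair satisfies (ii) with probability at least $1/2$, independently of the other pairs. Using $1-2^{-1/m}\ge1/(2m)$, we find that $v$ has no witness with probability at most

$$
\mathbb E\,2^{-\lfloor\min\{N_1,N_2\}/m\rfloor}\le2\sum_{j=1}^2\mathbb E\,2^{-N_j/m}\le4\exp\Big(-\frac{no_v}{2m}\Big)\le\frac1{n^2}.
$$

**Step 5: decoding.** Suppose that every kept node has a witness and that the first training string lies in $\operatorname{supp}q'$. This event fails with probability at most $1/n+\mathrm{TV}(P,q')$.

Form a description from the graph of the circuit. Turn each cut sum into a copy of its first child, and attach a witness to each kept sum. For the moment, use the exact weights $\lambda_1/b_v$. We claim that $A_v$ is the set of positions that are nonconstant under $q'_v$, and that $r_v$ is the marginal of $q'_v$ on $A_v$.

The induction is immediate at leaves, copies and products. At a kept sum, both weights are positive. A position is then nonconstant exactly when it is nonconstant under one of the children, or takes different constant values under the two children. By (i), a position of $S_v\setminus(A_{u_1}\cup A_{u_2})$ separates the tuples exactly in the latter case. By (ii), no position outside $S_v$ is added. So $A_v$ is correct. Property (i) also shows that the tokens used to extend $r_{u_j}$ are the constants of $q'_{u_j}$, so $r_v$ is correct.

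The first training string supplies the constants at the root. The decoded law is therefore $q'$.

Finally, round the weights to multiples of $1/n$. The sets $A_v$ and the filled tokens do not depend on the weights. The resulting member of $\mathcal D$ is thus the law of the pruned circuit with rounded weights. By Lemma 2.2(1), runs with the exact and the rounded weights can be coupled to differ with probability at most $k/n$. Together with (10), this gives

$$
\mathbb E\min_{\tilde q\in\mathcal D}\mathrm{TV}(P,\tilde q)\le2\,\mathrm{TV}(P,q')+\frac{k+1}n\le6\eta+4k\tau+\frac{k+1}{n}\lesssim\eta+\frac\Lambda n .\qquad\square
$$

### C.3. Proof of Theorem 3.5

Write $P=P_{\rm data}$, and note that $n/8\le n'\le n$. Proposition 3.1 and Lemma E.2, applied conditionally on the first three parts, give

$$
\mathbb E\,\mathrm{TV}(P,\widehat P)\le3\,\mathbb E\,\mathrm{TV}(P,\hat q_j)+C\sqrt{\log(ej)/n}\qquad\text{for every }j. \tag{12}
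$$

**Proof of (4).** Fix $q$, and let $k=\kappa(q)$, $\eta=\mathrm{TV}(P,q)$ and $\Lambda=k\log(ek)\log(en)$. We may assume $\Lambda\le n'$, since otherwise the bound is trivial.

Condition on the first part, which fixes $(I,g)$. We have $\mathrm{TV}(P^I,q^I)\le\eta$, and $\kappa(q^I)\le k$ by Lemma 2.2(2). The comparison sets of $\mathcal D$ have VC dimension at most $2\log_2|\mathcal D|$. By Lemmas 3.4 and E.1(b), the minimum distance estimate $\tilde q$ over $\mathcal D$ satisfies

$$
\mathbb E\,\mathrm{TV}(P^I,\tilde q)\lesssim\eta+\sqrt{\Lambda/n}. \tag{13}
$$

Let $g_\#$ denote the push-forward by $g$. Coupling $x\sim P$ with $g(x^I)$ gives

$$
\mathrm{TV}(P,g_\#\tilde q)\le P\{x:g(x^I)\ne x\}+\mathrm{TV}(P^I,\tilde q).
$$

The set of laws with circuit size at most $k$ is compact and contains $q$. The projection in the fourth step of the estimator therefore exists, and it satisfies

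$$
\mathrm{TV}(P,\hat q_{2k})\le2\,\mathrm{TV}(P,g_\#\tilde q)+\eta .
$$

Lemma 3.2 and (13) now give $\mathbb E\,\mathrm{TV}(P,\hat q_{2k})\lesssim\eta+\sqrt{\Lambda/n}$. Apply (12) with $j=2k$.

**Proof of (5).** Take $k=\kappa^\circ(q)$, which we may assume is at most $n'$. Lemmas 2.2(2), 3.3 and E.1(b) give (13) for the estimate over ordered circuits, with $k\log(ek)$ in place of $\Lambda$. The rest of the argument is unchanged, with $j=2k+1$.

**Proof of (6).** The empirical law satisfies

$$
\mathbb E|\hat q_1(x)-P(x)|\le\min\big\{2P(x),\sqrt{P(x)/n'}\big\}\lesssim\sqrt{P(x)\min\{nP(x),1\}/n}.
$$

Summing over $x$ and applying Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(P,\hat q_1)\lesssim\sqrt{\mathfrak s_n/n}$. Apply (12) with $j=1$, and use $\mathfrak s_n\ge1$. $\square$

## D. Deferred Proofs for Section 4

### D.1. Proof of Lemma 4.1

For each pair $(j,z)$, create a node for the law of blocks $j,\dots,\ell$ given $Z_j=z$. For $j=\ell$, this node is a leaf. For $j<\ell$, it is the product of a leaf and a mixture of at most $S$ nodes from level $j+1$, which takes at most $S+1$ new nodes. Mixing over $Z_1$ takes $R-1$ more.

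The total is at most $(\ell-1)R(S+1)+2R-1\le\ell R(S+1)-1$. Listing the blocks consecutively makes the circuit ordered. A mixture of $M$ such circuits needs $M-1$ further sums. $\square$

### D.2. Proof of Theorem 4.2

Laws on two fixed sequences have $\kappa^\circ\le3$. For bounded $k$, the claim therefore follows from the $n^{-1/2}$ lower bound for estimating a Bernoulli mean. Assume now that $r=\lfloor k/8\rfloor$ exceeds a large absolute constant.

**The family.** Use $2r\le d$ positions to hold signs $U_1,\dots,U_r,V_1,\dots,V_r$, and keep the other positions constant. For a permutation $\sigma$ of $[r]$, let $P_\sigma$ have density

$$
f_\sigma=\prod_{j=1}^r\big(1+\rho\,U_jV_{\sigma(j)}\big),\qquad\rho=\min\Big\{\frac1r,\frac{\log r}{16n}\Big\}^{1/2},
$$

with respect to the law $P_0$ of uniform signs. This is a product of $r$ laws on four points each. Place matched positions next to each other, and attach the constant positions to the last pair. Then $\kappa^\circ(P_\sigma)\le7r+r-1\le k$.

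At most $r!/\lceil r/2\rceil!$ permutations differ from a given one in fewer than $r/2$ places. A greedy choice yields a set $\Sigma$ of permutations that pairwise differ in at least $r/2$ places, with

$$
\log|\Sigma|\ge\log(\lceil r/2\rceil!)\ge\tfrac14r\log r .
$$

**Separation.** Take distinct $\sigma,\sigma'\in\Sigma$, and set

$$
W=\sum_{j:\,\sigma(j)\ne\sigma'(j)}U_jV_{\sigma(j)} .
$$

With expectations and norms taken under $P_0$,

$$
\mathbb E[W(f_\sigma-f_{\sigma'})]\ge\frac{\rho r}2,\qquad\mathbb EW^4\le3r^2,\qquad\|f_\sigma-1\|_2^2=(1+\rho^2)^r-1\le2r\rho^2 .
$$

Split the first expectation according to whether $|W|\le20\sqrt r$, and apply Cauchy–Schwarz on the complement:

$$
\frac{\rho r}2\le20\sqrt r\,\|f_\sigma-f_{\sigma'}\|_1+\frac{\sqrt{3r}}{20}\cdot2\rho\sqrt{2r}.
$$

The last term is at most $\rho r/4$. Hence $\mathrm{TV}(P_\sigma,P_{\sigma'})\ge\rho\sqrt r/160$.

**Testing.** We have

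$$
\mathrm{KL}(P_\sigma^{\otimes n}\,\|\,P_0^{\otimes n})\le n\log\|f_\sigma\|_2^2\le nr\rho^2\le\tfrac14\log|\Sigma| .
$$

By Fano's inequality, any rule for identifying a uniformly random $\sigma\in\Sigma$ errs with probability at least $1/2$. Apply this to the rule that picks the $P_\sigma$ closest to $\widetilde P$. The worst-case risk is then at least $\rho\sqrt r/640$, which has the claimed order. $\square$

## E. Auxiliary Lemmas

Below, $\bar P_n$ is the empirical law of $n$ independent draws from $P$, and $V\ge1$.

**Lemma E.1** (classical results).

*(a) If a class $\mathcal A$ has VC dimension at most $V$, then $\mathbb E\sup_{A\in\mathcal A}|\bar P_n(A)-P(A)|\le C\sqrt{V/n}$* (Devroye and Lugosi, 2001, Chapters 3 and 4).

*(b) Let $\mathcal Q$ be a class of distributions whose comparison sets $\{x:q(x)>q'(x)\}$, $q,q'\in\mathcal Q$, form a class $\mathcal A$ of VC dimension at most $V$. A minimum distance estimate is any $\tilde q\in\mathcal Q$ that minimizes $\sup_{A\in\mathcal A}|q(A)-\bar P_n(A)|$ to within $1/n$. It satisfies*

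$$
\mathbb E\,\mathrm{TV}(P,\tilde q)\le3\inf_{q\in\mathcal Q}\mathrm{TV}(P,q)+C\sqrt{V/n}
$$

(Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6).

*(c) A family of $N\ge p$ real polynomials of degree at most $D$ in $p$ variables has at most $(8eDN/p)^p$ sign patterns in $\{-,0,+\}^N$* (Warren, 1968; Goldberg and Jerrum, 1995).

The last lemma is the standard penalized form of (b). We include its short proof.

**Lemma E.2.** *Given distributions $q_1,\dots,q_J$, one can select an index $\hat\jmath$ from $n$ draws of $P$ so that, for every $j$,*

$$
\mathbb E\,\mathrm{TV}(P,q_{\hat\jmath})\le3\,\mathrm{TV}(P,q_j)+C\sqrt{\log(ej)/n}.
$$

*Proof.* Choose sets $A_{jl}=A_{lj}$ with $|q_j(A_{jl})-q_l(A_{jl})|=\mathrm{TV}(q_j,q_l)$. Put $\omega_j=\sqrt{\log(ej)/n}$, and let $\hat\jmath$ minimize

$$
\Gamma_j=\omega_j+\max_l\big\{|q_j(A_{jl})-\bar P_n(A_{jl})|-\omega_l\big\}.
$$

The triangle inequality on $A_{jl}$ gives $\mathrm{TV}(q_j,q_l)\le\Gamma_j+\Gamma_l$. Moreover, $\Gamma_j\le\mathrm{TV}(P,q_j)+2\omega_j+\xi$, where

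$$
\xi=\max_{j,l}\big(|\bar P_n(A_{jl})-P(A_{jl})|-\omega_j-\omega_l\big)_+ .
$$

Hence

$$
\mathrm{TV}(P,q_{\hat\jmath})\le\mathrm{TV}(P,q_j)+2\Gamma_j\le3\,\mathrm{TV}(P,q_j)+4\omega_j+2\xi .
$$

For $t>0$, Hoeffding's inequality gives $\mathbb P(\xi>t)\le2e^{-2nt^2}\sum_{j,l}(ej)^{-2}(el)^{-2}$. Integrating over $t$ yields $\mathbb E\xi\lesssim n^{-1/2}$. $\square$
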